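# Symmetric Hopfield storage above load 1.632: exact exponents for the storage probability

Claude

*Autonomous unpublished manuscript*

## Problem and notation

Draw $m=\lfloor un\rfloor$ distinct patterns $s^1,\dots,s^m$ uniformly from $\{-1,1\}^n$, where the load $u>1$ is fixed. A *network* consists of a symmetric zero-diagonal matrix $J$, with rows $J_i$, and biases $h$. For $\kappa\ge0$, neuron $i$ is *$\kappa$-stable* if its margins satisfy

$$s_i^\mu\big((Js^\mu)_i+h_i\big)>\kappa\|J_i\|\qquad\text{for every }\mu .$$

Let $p_n(m,\kappa)$ be the probability that some network makes every neuron $\kappa$-stable. Thus $p_n(m)=p_n(m,0)$ is the storage probability. Write $\alpha_-$ for the supremum of the loads at which $p_n(m)\to1$, and $\alpha_+$ for the infimum of those at which $p_n(m)\to0$.

**Known bounds.** The bounds $1\le\alpha_-\le2$ appear in [HSK12], the second from Cover's count [C65]. Theorem S of [R5] gives $\limsup p_n(m)\le3.2\cdot10^{-15}$ at $u=2-10^{-29}$. That report also records a claim, not yet checked there, that $p_n(m)\to0$ at $u=1.999999$.

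**New bounds.** Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Let $a_*=0.506\ldots$ be the positive root of $a\Phi(a)=\varphi(a)$. For $0\le a\le a_*$ put

$$u(a)=\frac{\varphi(a)}{\Phi(-a)\,\big(\varphi(a)+a\Phi(a)\big)},\qquad \beta=\frac{\varphi(a)-a\Phi(a)}{\varphi(a)+a\Phi(a)}.\tag{1}$$

The function $u(a)$ decreases from $2$ to $\alpha_*=1/(2\Phi(-a_*))\approx1.6318$ (Appendix A). So (1) defines a continuous function $\beta(u)$, which we extend by $0$ below $\alpha_*$ and by $1$ above $2$.

Fix $u>\alpha_*$ and $\gamma>0$, and let $0\le\kappa=\kappa_n\le n^{-\gamma}$. Suppose that no subsequence of $\beta(u)\kappa^2n$ converges to a positive integer. We prove

$$\boxed{\ \log p_n(m,\kappa)=-(1+o(1))\,\frac{m-n}{2}\;r\log\frac nr,\qquad r=\lfloor\beta(u)\kappa^2n\rfloor+1.\ }\tag{2}$$

In particular $p_n(m)=n^{-(u-1)n/2+o(n)}$ at every load above $\alpha_*$, and $\alpha_-\le\alpha_+\le\alpha_*$.

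**Conventions.** The $n\times m$ matrix $S$ has columns $s^\mu$ and rows $S_i$. In the proofs its entries are independent uniform signs. The columns are then distinct with probability $1-o(1)$, and the lower bound in (2) uses only samples with distinct columns. We assume $\gamma\le1/4$.

Matrix norms $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms, and $\circ$ is the entrywise product. "With high probability" means with probability $1-o(1)$. The tools (T1)–(T6) are stated in Appendix G.

## How the argument for (2) works

**Symmetry obstructs storage.** If $A$ is antisymmetric, then $\sum_i\langle A_i,J_i\rangle=0$. Take a fixed set containing more than a fraction $1-\beta(u)$ of the neurons. For a typical sample we construct an $A$ whose terms would all be positive if those neurons were stable.

**A thin slab imitates self-coupling.** Let $V$ be an $r\times n$ matrix with columns $V^i$. The network

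$$J=\operatorname{diag}(V^\top V)-V^\top V,\qquad h=0\tag{3}$$

has margins $\|V^i\|^2-s_i^\mu\langle V^i,Vs^\mu\rangle$. If all patterns lie near $\ker V$, it can make about $r/\kappa^2$ neurons $\kappa$-stable. Each row of $V$ costs a factor of about $(r/n)^{(m-n)/2}$ in probability. Only $\beta(u)n$ neurons need this help.

**No other mechanism is cheaper.** At these probability scales, a conditioned sample is close to a typical sample plus a matrix of low rank. The antisymmetric obstruction survives unless the low-rank part imitates self-coupling at about $\beta(u)n$ neurons. That forces about $r$ thin directions.

## Results

For a $\kappa$-stable neuron put $w_i=(J_i,h_i)/t_i$ and $z_i=(S^\top J_i+h_i\mathbf 1)/t_i$. Choose the scale $t_i>0$ so that $z_i$ has $\ell_1$ norm $n$ after its $k=\lfloor n/\log^5n\rfloor$ entries of largest modulus are removed. The least margin $M_i=\min_\mu|z_{i\mu}|$ then satisfies

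$$\kappa\|J_i\|/t_i<M_i\le1.\tag{4}$$

In Theorems B and C, either $\kappa=0$ or $n^{-1/2}\le\kappa\le n^{-\gamma}$, and $q=\lceil\max(1,\kappa^2n)\log^3n\rceil$.

**Theorem A** (Approximate networks and certificates)**.** Fix $b\in(0,1)$, $\varepsilon>0$ and a set $I$ of $(1-b)n+O(1)$ neurons. The following hold with high probability.

1. If $b>\beta(u)$, there is a symmetric zero-diagonal $J$ with $\|(2-S_i\circ S^\top J_i)_+\|\le\varepsilon\sqrt n$ for all $i\in I$.
2. If $b<\beta(u)$, there are $Y\in\mathbb R^{I\times m}$ and an antisymmetric $A\in\mathbb R^{I\times I}$ with $\|Y\|,\|A\|\le n^{1/2+o(1)}$ such that, for all $i\in I$,
$$\|(1-S_i\circ Y_i)_+\|\le\varepsilon\sqrt n,\qquad \|SY_i-\sqrt n\,A_i-\langle S_i,Y_i\rangle e_i\|\le\varepsilon n,\qquad \|Y_i\|_4^4+\|A_i\|_4^4=O(n).$$
Here $A_i$ is extended by zero outside $I$.

*Meaning.* The neurons outside $I$ act as unconstrained inputs, and $\beta(u)$ is the critical fraction of inputs.

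**Theorem B** (Low-rank decomposition)**.** Outside an event of probability $e^{-cqn}$, every network admits a subspace $F\subset\mathbb R^n$ of dimension at most $2q$ such that each $\kappa$-stable neuron satisfies

$$J_i/t_i=v_i+f_i,\qquad f_i\in F,\quad v_i\perp F,\quad \|v_i\|\le C,\quad\|S^\top v_i\|\le C\sqrt n.\tag{5}$$

*Meaning.* Since $J_{ii}=0$, the regular part $v_i$ carries the self-coupling $-f_{ii}$.

**Theorem C** (Self-coupling is necessary)**.** Fix $0<b<\beta(u)$ and $\delta\in(0,1)$. Outside an event of probability $e^{-qn}$, no network with a decomposition (5) has a set $I$ of at least $(1-b)n$ $\kappa$-stable neurons satisfying

$$|f_{ij}|\le n,\qquad |f_{ii}|\le\max\{1/\log n,\ (1-\delta)M_i\}\qquad(i,j\in I).\tag{6}$$

*Contribution to (2).* The exceptional probabilities in Theorems B and C are negligible compared with (2). These two theorems lead to its upper bound.

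**Theorem D** (Exact storage with inputs)**.** Fix $\beta(u)<b<1$ and a set $I$ of $(1-b)n+O(1)$ neurons. With high probability there is a network with $h=0$ and $|J_{ij}|\le n^{-1/2+o(1)}$ whose margins are at least $1/2$ on $I$ and have modulus at most $n^{o(1)}$ outside $I$.

*Contribution to (2).* A small multiple of this network, added to (3), gives the lower bound.

**Theorem E** (Number of failing neurons)**.** For every $u>1$, the minimum over all networks of the fraction of neurons that are not $0$-stable converges in probability to $\beta(u)$.

*Meaning.* At load $1.9$, for example, about 72% of the neurons fail in the best symmetric network.

Call the sample *$\eta$-flat* if there are $v\in\mathbb R^n$ and $v_0\in\mathbb R$ such that $|v_j|\ge n^{-\eta}$ for at least $n^{1-\eta}$ indices $j$, and $|\langle v,s^\mu\rangle+v_0|\le n^\eta$ for all but $n/\log n$ patterns.

**Theorem F** (Storage probability)**.** Fix $u>\alpha_*$ and $\gamma>0$. Let $0\le\kappa\le n^{-\gamma}$, and suppose that no subsequence of $\beta(u)\kappa^2n$ converges to a positive integer. Then (2) holds. Moreover, for each fixed $\eta\in(0,1/10)$, a sample conditioned on being storable with $\kappa=0$ is $\eta$-flat with high probability.

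*Meaning.* For $\kappa=x/\sqrt n$ the exponent is a step function of $x$. The probability loses a further factor $n^{-(u-1)n/2+o(n)}$ whenever $\beta(u)x^2$ crosses an integer. For $n^{-1/2}\ll\kappa\le n^{-\gamma}$ the steps merge:

$$-\log p_n(m,\kappa)\sim(u-1)\,\beta(u)\,\kappa^2n^2\log(1/\kappa).$$

## What remains open

Formula (2) does not cover the jump points or constant $\kappa$, and its second-order term is not determined here. Below $\alpha_*$, Theorem E stabilizes all but $o(n)$ neurons. It does not stabilize the rest, so no new lower bound on $\alpha_-$ is claimed.

## Appendix A. Diagrams and the proof of Theorem A

**Diagrams.** Vertices have three types: *main* (labelled by $I$), *input* (labelled by the other neurons) and *pattern*. Their weights are $1-b$, $b$ and $u$.

A *diagram* $G$ is a finite connected simple graph in which each edge joins a pattern vertex to a neuron vertex. It has two distinct ordered roots, the first of main type, and every edge lies on a simple path between the roots. It is a *field* diagram if the second root is a pattern, and a *coupling* diagram otherwise. If $G$ has $v$ non-root vertices, put

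$$Z_G(i,y)=n^{-v/2}\sum_\psi\prod_{e\in G}S_{\psi(e)},$$

where $\psi$ runs over injective type-preserving labellings that send the roots to $(i,y)$. Extend $Z$ linearly.

The *pieces* of $G$ are the edge between the roots, if present, and the components left after deleting the roots, each taken with its edges to the roots. Every piece meets both roots.

Let $\sigma$ be a uniform sign. For each isomorphism class $P$ of pieces other than the single edge, take an independent centred Gaussian $\zeta_P$. Its variance is $|\operatorname{Aut}P|$ times the product of the weights of the non-root vertices. Associate with $G$ the Wick product of the $\zeta_P$ over its pieces, multiplied by $\sigma$ if its roots are adjacent.

Let $G^+$ be the sum, over the permitted types, of the diagrams obtained by attaching a new second root to the old one. If the second root has exactly one neighbour, and that neighbour is not the first root, obtain $G^-$ by deleting the second root and making the neighbour a root. Otherwise put $G^-=0$. With $w$ the weight of the second root, denote $G^++wG^-$ by $\mathsf UG$ for coupling diagrams and by $\mathsf DG$ for field diagrams.

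**Lemma A1.** For fixed diagrams the following hold.

1. The joint moments of entries in one row agree, up to $O(n^{-1/2})$, with those of the associated variables, taken independently at different positions.
2. Entrywise, $Z_GS/\sqrt n=Z_{\mathsf UG}+O(n^{-1/2})$ in $L^2$. Off the diagonal, $Z_GS^\top/\sqrt n=Z_{\mathsf DG}+O(n^{-1/2})$ in $L^2$.
3. With high probability $\|Z_G\|\le n^{1/2+o(1)}$.

*Proof.* (1) Expand a moment. In a nonzero term every entry of $S$ occurs an even number of times, so each label other than a root label occurs in at least two factors. Up to $O(n^{-1/2})$, only the terms in which the non-root vertices are matched in pairs and avoid all root labels contribute. Matched vertices must have the same labelled neighbours. By connectedness, whole pieces from different factors are then matched by isomorphisms. Matched pieces have the same root labels, because each meets both roots. The resulting sum is Wick's formula, and the edges between roots supply the signs.

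(2) Multiplication sums over the old second root and joins it to a new label. If that label is unused, we obtain $G^+$. Otherwise a non-root vertex becomes the new root and one edge is toggled. If this isolates the old root, its label is summed freely and we obtain $(w+O(1/n))G^-$. In every other case there are $v$ non-root vertices, none isolated. Each monomial then arises from $O(1)$ labellings, so the sum has $L^2$ norm $O(n^{v/2})$. Its normalization is $n^{-(v+1)/2}$.

(3) Assign each label at random to a vertex of $G$ of its type. Then $Z_G$ is a constant times the average of the matrices $X$ in which each vertex uses only its assigned labels. Fix a path of length $\ell$ between the roots, and expand $\mathbb E\operatorname{tr}(XX^\top)^j$. In a nonzero term each vertex off the path receives at most $j$ labels. The copies of the path form a closed walk with every edge repeated, so they use at most $j\ell+1$ labels. The total is at most $jv+j+1$. Hence $\mathbb E\|Z_G\|^{2j}=O_j(n^{j+1})$ for every $j$. ∎

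By (1), the row average of a fixed polynomial in diagram entries is within $O(n^{-1/4})$ of its limit in $L^2$. By (T2), it converges for all rows simultaneously. The law of $(\sigma,(\zeta_P))$ is determined by its moments, and the row mean square of $Z_G$ minus the corresponding polynomial in its pieces tends to zero. So simultaneous convergence also holds for continuous functions of polynomial growth. Likewise, all errors in (2) are at most $n^{-1/2+o(1)}$ with high probability.

**The limiting spaces.** Complete the spans of the field diagrams and of the coupling diagrams in the limiting mean square of a row. The field space is the mean-zero part of $L^2(\sigma,(\zeta_P))$, with $P$ ranging over field pieces. It splits orthogonally as

$$\mathbb R\sigma\oplus\mathcal G\oplus\mathcal B,$$

where $\mathcal G$ is the Gaussian span of the $\zeta_P$ and $\mathcal B$ is spanned by the diagrams with at least two pieces.

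Lemma A1 and (T1) give $c\|K\|\le\|\mathsf UK\|\le C\|K\|$ and $\mathsf U^*=\mathsf D/u$. Let $\operatorname{Sym}$ symmetrize the main–main part of a coupling and leave its input part unchanged. Then $\mathcal V=\operatorname{ran}(\mathsf U\operatorname{Sym})$ is closed. A field $Y$ lies in $\mathcal V^\perp$ exactly when $\mathsf DY$ has antisymmetric main part and zero input part. Let $\mathsf P$ be the orthogonal projection onto $\mathcal V$.

**Lemma A2.** We have $\mathsf P\sigma\in\frac1u\sigma+\mathcal G$, and $\mathsf P\xi\in\frac{1+b}{2u}\xi+\mathcal G$ for every $\xi\in\mathcal B$.

*Proof.* Let $\pi_j$ be the sum of all typed paths with $j$ edges, so $\pi_1=\sigma$, and put $\pi_0=0$. Then $\operatorname{Sym}\pi_{2j}=\pi_{2j}$ and

$$\mathsf U\pi_{2j}=\pi_{2j+1}+\pi_{2j-1}\ \ (j\ge1),\qquad \mathsf D\pi_{2j+1}=\pi_{2j+2}+u\pi_{2j},\qquad\|\pi_{2j+1}\|^2=u^j.$$

The field $Y_0=\sum_{j\ge0}(-u)^{-j}\pi_{2j+1}$ has $\mathsf DY_0=0$ and $\|Y_0\|^2=u/(u-1)$. Within the closed span of the $\pi_{2j+1}$, it spans the orthogonal complement of the $\mathsf U\pi_{2j}$. Therefore $(1-\mathsf P)\sigma=(1-1/u)Y_0$, which proves the first claim.

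Put $\mathsf L=\mathsf U\operatorname{Sym}\mathsf D$, and let $L_n$ be the corresponding operator on $I\times m$ matrices. Outside the exceptional event of (T1), both have spectrum in $\{0\}\cup[c,C]$, and $L_n$ has rank $\binom{|I|}2+|I|(n-|I|)$.

Let $\xi$ be a diagram with at least two pieces. Both its roots have degree at least two, so powers of $\mathsf L$ only attach and remove pendant paths. A field diagram obtained with a nonempty pendant path lies in $\mathcal G$. Thus $\chi(\mathsf L)\xi\in d_\chi\xi+\mathcal G$ for each polynomial $\chi$, with $d_\chi$ independent of $\xi$.

Now replace $\xi$ by an independent sign matrix $\Xi$, viewed as an edge that cannot be cancelled. The proof of Lemma A1(2) gives the same expansion for $\chi(L_n)\Xi$. The terms with a pendant path are entrywise orthogonal to $\Xi$. Hence

$$d_\chi=\lim\frac{\mathbb E\langle\Xi,\chi(L_n)\Xi\rangle}{|I|m}=\lim\frac{\mathbb E\operatorname{tr}\chi(L_n)}{|I|m}.$$

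Let $\chi$ tend to $\mathbf 1_{[c,C]}$ uniformly on $\{0\}\cup[c,C]$. Then $\chi(\mathsf L)\to\mathsf P$ and $d_\chi\to(1+b)/(2u)$. ∎

**A fixed point.** Let $Z$ be standard normal and $f_\pm(z)=(z\pm a)_+$. Put $p_\pm=\Phi(\pm a)$ and $e_\pm=\mathbb Ef_\pm(Z)=\varphi(a)\pm ap_\pm$. The first Hermite coefficient of $f_\pm$ and $\mathbb Ef_\pm'(Z)^2$ both equal $p_\pm$. So the remainder $R_\pm(z)=f_\pm(z)-e_\pm-p_\pm z$ satisfies

$$\mathbb ER_\pm(Z)^2=p_+p_--e_+e_-=:\tau^2,\qquad\mathbb ER_\pm'(Z)^2=p_+p_-.$$

Definition (1) is equivalent to $u(a)-1=(e_-/p_-)/(e_+/p_+)$ and $(1+\beta)/(2u(a))=p_-$. Since $\mathbb E[Z-a\mid Z>a]$ is strictly decreasing in $a$, so is $u(a)$. Substitution gives

$$p_\pm^2=(u(a)-1)^{\pm1}e_\pm^2+\frac{p_\pm}{p_\mp}\tau^2.\tag{7}$$

Choose $a$ so that $u(a)$ is the point of $[\alpha_*,2]$ nearest to $u$. If $b>\beta(u)$, use the upper signs and $Q=\mathsf P$. If $b<\beta(u)$, use the lower signs and $Q=1-\mathsf P$. By Lemma A2, $Q\sigma\in d_0\sigma+\mathcal G$ and $Q\xi\in d_1\xi+\mathcal G$ on $\mathcal B$, where in both cases

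$$\frac{1-d_0}{d_0}\le(u(a)-1)^{\pm1},\qquad\frac{1-d_1}{d_1}<\frac{p_\pm}{p_\mp}.$$

By (7) there is $e>e_\pm$ with $p_\pm^2=\frac{1-d_0}{d_0}e^2+\frac{1-d_1}{d_1}\tau^2$. For a unit vector $g\in\mathcal G$ put $\xi(g)=\sigma R_\pm(\sigma g)\in\mathcal B$ and

$$\Psi(g)=\frac1{p_\pm}\Big[e\Big(\frac{Q\sigma}{d_0}-\sigma\Big)+\Big(\frac{Q\xi(g)}{d_1}-\xi(g)\Big)\Big].$$

The two summands lie in $\mathcal G$. They are orthogonal, because $\langle\sigma,Q\xi\rangle=0$. Their squared norms are $\frac{1-d_0}{d_0}e^2$ and $\frac{1-d_1}{d_1}\tau^2$. Thus $\Psi$ preserves the unit sphere of $\mathcal G$.

The Hermite expansion and the inequality $1-x^j\le j(1-x)$ on $[-1,1]$ give $\|\xi(g)-\xi(g')\|^2\le p_+p_-\|g-g'\|^2$. So the squared Lipschitz constant of $\Psi$ is at most $\frac{1-d_1}{d_1}\frac{p_\mp}{p_\pm}<1$. At its fixed point,

$$X=e\sigma+p_\pm g+\xi(g)\in\operatorname{ran}Q,\qquad \sigma X=f_\pm(\sigma g)+e-e_\pm\ge e-e_\pm>0.$$

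Rescale $X$ so that $\sigma X\ge2$. In case 1, write $X=\mathsf UK$ with $K=\operatorname{Sym}K$, and approximate $K$ by a finite combination with the same symmetry. Take the rows of $J$ in $I$ to be $Z_K/\sqrt n$, with no couplings between inputs. In case 2, approximate $X$ by a finite combination $X'$. Take $Y=Z_{X'}$, and let $A$ be the antisymmetric part of the main block of $Z_{\mathsf DX'}$. Lemma A1 and the paragraph after its proof give Theorem A. They also give

$$\mathbb E\,Y_{i\mu}Y_{i\nu}=O(n^{-1/2})\qquad(\mu\ne\nu).\tag{8}$$

This completes the proof. ∎

## Appendix B. Rare events and the proof of Theorem B

**Lemma B1.** Let $\Pr(\mathcal E)\ge e^{-Hn}$ with $H\ge1$. One can couple $S$, conditioned on $\mathcal E$, with a uniform sign matrix $S'$ so that $\Delta=S-S'$ has the following properties. First, $\mathbb E\|\Delta\|_F^2\le Cn^{3/2}\sqrt H$. Second, for $0<\theta\le1$, the expected number of its singular values above $\theta\sqrt n$ is at most $CH/\theta^4$.

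*Proof.* Reveal the entries in order, and let $B_e$ be the conditional mean of $S_e$ given the past. Couple $S_e$ with a fresh uniform sign $S'_e$ so that they differ with conditional probability $|B_e|/2$. The chain rule for entropy and Pinsker's inequality give $\mathbb E\|B\|_F^2\le2Hn$. The first claim follows from $\mathbb E\|\Delta\|_F^2=2\,\mathbb E\sum_e|B_e|$.

The entries of $N=\Delta-B$ are martingale differences, bounded by $2$, with conditional variances at most $2|B_e|$. A product of four distinct entries has mean zero. So $\mathbb E\operatorname{tr}(NN^\top)^2$ is at most the expected sum of the fourth powers of the row and column norms. Subtracting the conditional variances from $\|N_i\|^2$ leaves a martingale, whence $\mathbb E\|N_i\|^4\le Cn(1+\mathbb E\|B_i\|^2)$. The same holds for columns. Thus $\mathbb E\operatorname{tr}(NN^\top)^2\le CHn^2$. Now count the singular values of $B$ and of $N$ above $\theta\sqrt n/2$. ∎

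**Lemma B2.** Outside an event of probability $e^{-cqn}$, among any $q$ $\kappa$-stable neurons of any network, one has $w_i$ within distance $C$ of the span of the other $q-1$.

*Proof.* We choose a small $\theta$, then a large $K$, then a large $R$.

Given $q$ such neurons, let $\mathcal M$ be the set of patterns on which all their fields $z_i$ have modulus at most $n^2$. If $\kappa=0$, at most $qk=o(n)$ patterns are excluded. If $\kappa\ge n^{-1/2}$, none is excluded, by (4).

Round each field on $\mathcal M$ towards zero to a multiple of $K$, and collect the results as the columns of a matrix $\hat Z$. Outside $k$ places, each column of $\hat Z/K$ is an integer vector of $\ell_1$ norm at most $n/K$. For large $K$ there are therefore at most $e^{\theta^6qn/2}$ possible pairs $(\mathcal M,\hat Z)$.

Fix one pair. Let $\mathcal E$ be the event that it arises from vectors $w_i$ that are each at distance at least $R$ from the span of the others. It suffices to show $\Pr(\mathcal E)<e^{-\theta^6qn}$. Suppose not, and apply Lemma B1. With probability $1-O(\theta)$, at most $\theta q$ singular values of $\Delta$ exceed $\theta\sqrt n$, and (T1) holds for the submatrix $S'_{\mathcal M}$.

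For $x\in\mathbb R^q$ write $w(x)=\sum_ix_iw_i$. Each of the following conditions holds on a subspace of the stated codimension.

- $\|w(x)\|\ge\sqrt R\,\|x\|$. The codimension is at most $q/R$, by (T6).
- $\|\sum_ix_iz_i|_{\mathcal M}-\hat Zx\|\le\theta\sqrt{Rn}\,\|x\|$. The codimension is at most $uqK^2/(\theta^2R)$, by the Frobenius norm of the rounding error.
- $w(x)$ has zero bias coordinate and $\|\Delta^\top w(x)\|\le\theta\sqrt n\,\|w(x)\|$. The codimension is at most $\theta q+1$.

For large $R$ the intersection has dimension at least $(1-3\theta)q$. On it,

$$\|\hat Zx-S_{\mathcal M}'^{\top}w(x)\|\le2\theta\sqrt n\,\|w(x)\|,\qquad\|S_{\mathcal M}'^{\top}w(x)\|\ge c\sqrt n\,\|w(x)\|.$$

Let $\Pi$ project onto the fixed space $\operatorname{ran}\hat Z$, and let $\Pi'$ project onto the row space of $S'_{\mathcal M}$. The last display gives $\mathbb E\operatorname{tr}(\Pi\Pi')\ge(1-O(\theta))q$. By symmetry $\mathbb E\Pi'$ is a multiple of the identity, so the same expectation is at most $qn/|\mathcal M|=(1/u+o(1))q$. For small $\theta$ this is a contradiction. ∎

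*Proof of Theorem B.* Choose $q$ of the vectors $w_i$ spanning maximal volume, or a basis of their span if its dimension is smaller. By Lemma B2 and maximality, every $w_i$ is within $C$ of their span. By Lemma B1 and (T1), outside an event of probability $e^{-cqn}$ at most $q$ singular values of $S$ exceed $C\sqrt n$. Let $F$ be spanned by the corresponding left singular vectors and the coupling parts of the chosen $w_i$. ∎

We will use the low-rank fields

$$\ell_i=z_i-S^\top v_i=S^\top f_i+(h_i/t_i)\mathbf 1.$$

The normalization of $z_i$ and (5) show that

$$|\ell_{i\mu}|\le2\log^5n\quad\text{for all but }O(k)\text{ patterns }\mu.\tag{9}$$

## Appendix C. Proof of Theorem C

Suppose the excluded configuration occurs with probability at least $e^{-qn}$. We may take $|I|=\lceil(1-b)n\rceil$.

**Freezing the low-rank fields.** Put $L=\lceil\log^3n\rceil$. Obtain $\bar\ell_i$ by clipping $\ell_i$ to $[-L,L]$ and rounding towards zero to a multiple of $1/L$. The matrix with rows $\ell_i$ has rank at most $2q+1$, so its entries are quadratic polynomials in $O(qn)$ variables. By (T5), the data $(I,\bar\ell)$ take at most $e^{Cqn\log n}$ values. Some fixed value therefore occurs with probability at least $e^{-Cqn\log n}$.

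Condition on that event and apply Lemma B1. Then $\mathbb E\|\Delta\|_F^2\le n^{2-\gamma+o(1)}$. Take $Y$ and $A$ from Theorem A for $S'$ and $I$, with $\varepsilon$ much smaller than $\delta$. With high probability, all but $o(n)$ indices $i\in I$ satisfy

$$\|\Delta_i\|^2\le n^{1-\gamma/2},\quad\|\Delta Y_i\|=o(n),\quad\langle Y_i,\bar\ell_i\rangle=o(n),\quad\sum_\mu S_{i\mu}\bar\ell_{i\mu}|\bar\ell_{i\mu}|=o(n).\tag{10}$$

The first two estimates follow from Markov's inequality and $\|\Delta Y^\top\|_F\le\|\Delta\|_F\|Y\|$. The third follows from (8), since $\bar\ell$ is deterministic. The fourth holds for $S'$ by a variance bound and passes to $S$ by the first. Fix such a realization, and let $I_0$ be the set of these indices.

**Each row has positive pairing.** Fix $i\in I_0$ and put $x=S^\top v_i$. The margins $S_i\circ(x+\ell_i)$ are positive. So $|\bar\ell_{i\mu}|\le|x_\mu|$ wherever $S_{i\mu}\bar\ell_{i\mu}<0$, and (10) gives

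$$\|\bar\ell_i\|^2\le2\|x\|^2+o(n)\le Cn.$$

Hence $\Omega=\{\mu:|\ell_{i\mu}|\ge L\}$ has at most $Cn/L^2\le k$ elements. Outside $\Omega$, the field $z_i$ has $\ell_1$ norm at least $n$ and $\ell_2$ norm at most $C\sqrt n$. These constants do not depend on $\varepsilon$.

By the fourth-moment bound, any $o(n)$ entries of $Y_i$ or $A_i$ have norm $o(\sqrt n)$. With $\Lambda_i=\langle S_i',Y_i\rangle=O(n)$, it follows that

$$\langle Y_i,x\rangle=\langle Y_i,x+\bar\ell_i\rangle+o(n)=\sum_{\mu\notin\Omega}S'_{i\mu}Y_{i\mu}|z_{i\mu}|+o(n)\ \ge\ \max\{n,M_i\Lambda_i\}-C\varepsilon n.$$

On the other hand,

$$\langle Y_i,x\rangle=\langle SY_i,v_i\rangle=\sqrt n\,\langle A_i,v_i\rangle-\Lambda_if_{ii}+O(\varepsilon n).$$

By (6), $|\Lambda_if_{ii}|\le(1-\delta)\max\{n,M_i\Lambda_i\}$ for large $n$. Therefore

$$\langle A_i,v_i\rangle\ge\tfrac12\delta\sqrt n\qquad(i\in I_0).\tag{11}$$

**Removing the low-rank couplings.** Restrict all vectors to $I$, and put $\Gamma=\mathrm{Id}+n^2\sum_{l\in I}f_lf_l^\top$. For $I'\subset I$, let $P$ be the inverse of the principal submatrix $\Gamma_{I'}$, extended by zero. Then $0\le P\le\mathrm{Id}$, and $P\Gamma P=P$ gives $\|Pf_l\|\le1/n$. The formula

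$$y^\top Py=\max_{x\in\mathbb R^{I'}}\big(2\langle x,y\rangle-x^\top\Gamma x\big)$$

shows that $P$ decreases when $I'$ shrinks.

Start from $I'=I_0$, and delete one index $i$ at a time as long as

$$1-P_{ii}>n^{-\gamma}\qquad\text{or}\qquad A_i^\top(\mathrm{Id}-P)A_i>\varepsilon^2n.$$

Deleting $i$ multiplies $\det\Gamma_{I'}$ by $P_{ii}\le1$. This determinant stays between $1$ and $n^{Cq}$, by (6). So there are at most $Cqn^\gamma\log n$ deletions of the first kind.

An index deleted for the second reason keeps that property. At any time in the first $n/\log n$ deletions, $\mathrm{Id}-P$ is the sum of a projection onto $o(n)$ coordinates and a positive contraction of rank at most $2q$. The projection contributes $o(n)$ for each $A_i$. The contraction contributes at most $2q\|A\|^2$ in total. So at most $qn^{o(1)}$ of these deletions are of the second kind.

Both counts are $o(n/\log n)$, so the process stops with $I'\ne\emptyset$. The matrix $\tilde A=PAP$ is antisymmetric and supported on $I'\times I'$. For $i\in I'$,

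$$\|\tilde A_i-A_i\|\le\|A\|n^{-\gamma/2}+\varepsilon\sqrt n,\qquad|\langle\tilde A_i,f_i\rangle|\le\|A\|/n.$$

With (11) this gives $\langle\tilde A_i,J_i\rangle>0$ for every $i\in I'$. These numbers sum to zero because $J$ is symmetric, a contradiction. ∎

## Appendix D. Proof of Theorem D

Since $\beta$ is continuous, we may reserve $\lfloor\delta n\rfloor$ inputs, for a small fixed $\delta$, and still apply Theorem A(1) to the other neurons. Use an accuracy $\varepsilon_0$ that is small in terms of $\delta$. Take disjoint blocks $\Sigma_0,\Sigma_1,\dots$ of reserved rows, where $\Sigma_t$ has $k_t=\lfloor\delta2^{-t-1}n\rfloor$ rows. Put $\varepsilon_{t+1}=\varepsilon_t^{5/4}$.

There are $O(\log\log n)$ values of $t$ with $\varepsilon_tn\ge1$. By (T3) and a union bound, with high probability the following holds for all of them. Every principal submatrix of $\mathrm{Id}-\Sigma_t^\top\Sigma_t/k_t$ of order at most $3\varepsilon_tn$ has norm at most

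$$C\sqrt{2^t\varepsilon_t\log(1/\varepsilon_t)/\delta}\le\varepsilon_t^{1/4},$$

and $\|\Sigma_t\|\le C\sqrt n$.

**Correcting one neuron.** For $i\in I$, let $x_0=S_i\circ(1-S_i\circ S^\top J_i)_+$ be its signed deficit. Give it the couplings $\Sigma_tx_t/k_t$ to block $t$. Obtain $x_{t+1}$ from $y_t=x_t-\Sigma_t^\top\Sigma_tx_t/k_t$ by applying $y\mapsto\operatorname{sign}(y)(|y|-\sqrt{\varepsilon_t})_+$ to each entry.

We claim that $x_t$ has norm at most $\varepsilon_t\sqrt n$ and at most $\varepsilon_tn$ nonzero entries. Theorem A gives this for $t=0$. If it holds at $t$, any $\lceil\varepsilon_tn\rceil$ entries of $y_t$ have norm at most $\varepsilon_t^{5/4}\sqrt n$. So at most $\varepsilon_t^{3/2}n$ entries exceed $\sqrt{\varepsilon_t}$ in modulus, and the claim holds at $t+1$.

Thus $x_t=0$ once $\varepsilon_tn<1$. The added fields telescope to $x_0$, with entrywise error at most $\sum_t\sqrt{\varepsilon_t}\le1/2$. All margins on $I$ are now at least $1/2$.

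The original couplings are at most $n^{-1/2+o(1)}$ by (T2). The new ones obey the same bound by Hoeffding's inequality, since $x_t$ is independent of $\Sigma_t$.

**Fields on the inputs.** Fix $\mu$, resample the entries $(S_{i\mu})_{i\in I}$, and let $J'$ be the output of the same construction. Each diagram entry whose second root is not $\mu$ changes by $O(n^{-1/2})$ in $L^2$. By (T2) and Lemma A1(2), the original couplings change by at most $n^{-1+o(1)}$, and each $x_0$ changes by at most $n^{o(1)}$ in norm.

The map $x_t\mapsto x_{t+1}$ has Lipschitz constant at most $C2^t/\delta$. So every $x_t$ changes by at most $n^{o(1)}$. This change is independent of $\Sigma_t$, and Hoeffding's inequality gives $|J_{ij}-J'_{ij}|\le n^{-1+o(1)}$ for the new couplings too. For $j\notin I$ we obtain

$$(Js^\mu)_j=\sum_{i\in I}J'_{ij}S_{i\mu}+O(n^{o(1)}).$$

The coefficients $J'_{ij}$ are independent of the signs $S_{i\mu}$, so the sum is at most $n^{o(1)}$ in modulus. Each use of (T2) or Hoeffding's inequality fails with probability smaller than any power of $n$, which permits a union bound over all indices. ∎

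## Appendix E. Flat samples and the proof of Theorem E

**Lemma E1.** For $0<\eta<1/10$ and large $n$, the sample is $\eta$-flat with probability at most $n^{-(1/2-3\eta)(m-n)}$.

*Proof.* Fix the set of large coordinates of $v$, their signs, and the set $\mathcal M$ of patterns in the slab. The admissible pairs $(v,v_0)$ form a polyhedron. By the optimality conditions and Carathéodory's theorem, its point of least norm is unchanged when $\mathcal M$ is replaced by some subset $\mathcal M_0$ of at most $n+1$ patterns.

There are at most $3^{n+m}$ choices for all these data, including $\mathcal M_0$. For each choice, the point computed from $\mathcal M_0$ is independent of the other patterns. By (T4), each of the at least $m-n-o(n)$ patterns in $\mathcal M\setminus\mathcal M_0$ lies in its slab with probability at most $Cn^{-1/2+5\eta/2}$. ∎

Take $\kappa=0$ and $0<b<\beta(u)$. Suppose that the sample is not $\eta$-flat and that the conclusions of Theorems B and C hold. By (9), each $f_i$ has fewer than $n^{1-\eta}$ coordinates of modulus at least $n^{-\eta}$.

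Choose among the $f_i$ a basis of their span with maximal volume. Every $f_i$ is a combination of this basis with coefficients in $[-1,1]$. After deleting the $o(n)$ neurons at which some basis vector is large, we have $|f_{ij}|\le2qn^{-\eta}<1/\log n$. So all remaining stable neurons satisfy (6). We have proved

$$\Pr\big(\text{not $\eta$-flat, and some network has more than }(1-b)n+2qn^{1-\eta}\text{ $0$-stable neurons}\big)\le e^{-cn\log^3n}.\tag{12}$$

Lemma E1 and (12) show that the failing fraction is at least $\beta(u)-o(1)$ with high probability. Theorem D shows that it is at most $\beta(u)+o(1)$. The first bound is trivial when $\beta(u)=0$, and the second when $\beta(u)=1$. ∎

## Appendix F. Proof of Theorem F

Pass to a subsequence along which $\beta(u)\kappa^2n$ converges in $[0,\infty]$. The limit is not a positive integer. Either $r$ is eventually constant or $r\to\infty$. In both cases $\log(n/r)\ge(2\gamma-o(1))\log n$.

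### Upper bound

If $r=1$, use $p_n(m,\kappa)\le p_n(m)$, Lemma E1 and (12), and let $\eta\to0$.

Now let $r\ge2$, so that $\kappa\ge n^{-1/2}$ and $q=rn^{o(1)}$. Fix $0<b<\beta(u)$ and small $\delta,\eta>0$. Put

$$\rho=\frac1{(1-\delta)\kappa}\asymp\sqrt{\frac nr},\qquad r_1=\lceil(1-\delta)^5b\kappa^2n\rceil,\qquad r_2=\lceil(1-\delta)r_1\rceil.$$

Suppose that all neurons are $\kappa$-stable and that the conclusions of Theorems B and C hold. The first condition in (6) follows from (4), so more than $bn$ neurons violate the second. Let $\Pi_F$ project onto $F$, and discard the $o(n)$ indices with $(\Pi_F)_{jj}>q\log n/n$. A set $T$ of $N\ge(b-o(1))n$ violating neurons remains. For $i\in T$ put $g_i=f_i/f_{ii}$. Then $g_{ii}=1$, and $\|g_i\|\le\rho$ by (4).

**Selecting rows.** The matrix $G=(g_{ij})_{i,j\in T}$ has trace $N$ and rank at most $2q$. For a projection $\Pi$ of rank at most $r_1-1$,

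$$\operatorname{tr}(G\Pi)\le\rho\sqrt{(r_1-1)N}\le(1-\delta)N.$$

Hence $\|G(\mathrm{Id}-\Pi)\|_F\ge\delta N/\sqrt{2q}$, and some row of $G$ is at distance at least $\rho n^{-o(1)}$ from the range of $\Pi$. Choose $r_1$ rows of maximal volume, forming $G_1$. Each is at least that far from the span of the others. By (T6), the inverse squares of the singular values of $G_1$ sum to at most $rn^{o(1)}/\rho^2$.

**Selecting columns.** Let $U\subset\mathbb R^{r_1}$ have dimension less than $r_2$, and let $T'\subset T$ have at most $n^{1-\eta}$ elements. We claim that some column of $G_1$ outside $T'$ is at distance at least $n^{-o(1)}$ from $U$.

The projection $\Pi$ onto $U^\perp$ has rank greater than $\delta r_1$. By interlacing, at least half of the nonzero singular values of $\Pi G_1$ are at least $\rho n^{-o(1)}$. So $\|\Pi G_1\|_*\ge r\rho n^{-o(1)}$. Since each $g_i$ lies in $F$, the columns in $T'$ form a matrix of nuclear norm at most

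$$\rho\sqrt{r_1}\,\Big(\sum_{j\in T'}(\Pi_F)_{jj}\Big)^{1/2}\le r\rho\,n^{-\eta/2+o(1)}.$$

The other columns of $\Pi G_1$ therefore have total Frobenius norm at least $\sqrt r\rho n^{-o(1)}=n^{1/2-o(1)}$. This proves the claim.

**Counting.** Round the $r_1$ selected vectors $g_i\in\mathbb R^n$ to $n^{-1/2}\mathbb Z^n$, independently and without bias in each coordinate. By Hoeffding's inequality, some outcome $\hat G$ changes every $\langle g_i,s^\mu\rangle$ by at most $\log n$. There are at most $(C\rho)^{r_1n}$ possible matrices $\hat G$.

By (9) and $|f_{ii}|\ge1/\log n$, the matrix $\hat GS$ is entrywise within $n^\eta$ of an integer matrix $\zeta$ with entries $O(n)$, each row of which is constant outside $O(k)$ places. There are $e^{o(rn)}$ choices for $\zeta$.

Rounding moves each column by $O(n^{-\gamma})$, so the claim persists for $\hat G$. Greedy selection gives $B=\lfloor n^{1-\eta}/r\rfloor$ disjoint ordered groups of $r_2$ columns. In each group, every column is at distance at least $n^{-\eta}$ from the span of the preceding ones.

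Fix $\hat G$ with this property, and fix $\zeta$. Let $s$ be a uniform pattern and $\theta\sim N(0,n^{-2\eta}\mathrm{Id})$. The Gaussian Fourier transform gives

$$\Pr\big(\|\hat Gs-\zeta^\mu\|_\infty\le n^\eta\big)\le e^{r_1/2}\,\mathbb E\exp\Big(-\frac{\|\hat Gs-\zeta^\mu\|^2}{2n^{2\eta}}\Big)\le e^{r_1/2}\,\mathbb E\prod_j|\cos\langle\theta,\hat G^j\rangle|.$$

Apply Hölder's inequality across the $B$ groups. Within a group, each $\langle\theta,\hat G^j\rangle$ is Gaussian given the preceding ones, with standard deviation at least $n^{-2\eta}$. Its conditional density modulo $\pi$ is at most $Cn^{2\eta}$, and $\int_0^\pi|\cos x|^B\,dx\le C/\sqrt B$. So the probability is at most $(n^{3\eta}/\rho)^{r_2}$. The patterns are independent, and hence

$$p_n(m,\kappa)\le(C\rho)^{r_1n}\,(n^{3\eta}/\rho)^{r_2m}+e^{-cqn}.$$

Let $b\uparrow\beta(u)$ and $\delta,\eta\downarrow0$. If $r$ is constant, then eventually $r_1=r_2=r$. If $r\to\infty$, the limiting ratios $r_1/r$ and $r_2/r$ tend to $1$. This proves the upper bound in (2).

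### Lower bound

Take $b\in(\beta(u),1)$ if $u<2$, and $b=1$ otherwise. Fix small $\delta,\eta>0$, and put

$$\bar r=\lfloor(1+\delta)^5b\kappa^2n\rfloor+1,\qquad\lambda=\lceil\log n\rceil,\qquad\omega=\sqrt{\bar r}/\lambda.$$

Partition the neurons into sets $I$, $T$, $T_0$ with $|I|=\lfloor(1-b)n\rfloor$ and $|T_0|=2\lfloor\delta n/2\rfloor$. If $b<1$ and $\delta$ is small, Theorem D applies to $I$ with inputs $T$.

**The directions.** We construct an $\bar r\times n$ matrix $V$. On $T$ its entries are independent and symmetric, with modulus uniform on $[1,1+\delta]$. On $I$ they are independent copies multiplied by $n^{-\eta}$.

Split $T_0$ into $\bar r$ blocks of even, nearly equal sizes. On block $l$ only row $l$ is nonzero. It equals $(\lambda+1)\omega$ at $2\lambda^2$ places and $\lambda\omega$ at the others.

The signed sum over a block is $2\omega(\lambda X+(\lambda+1)X')$, where $X$ and $X'$ are independent centred binomial variables. Let $y$ be a multiple of $2\omega$ with $|y|\le2\sqrt n\log n$. To reach $y$, choose $|X'|\le\lambda$ in the required class modulo $\lambda$, and then solve for $X$. Stirling's formula shows that the sum equals $y$ with probability at least

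$$c_\delta\lambda^{-1}\sqrt{\bar r/n}\;e^{-C_\delta y^2/n}.\tag{13}$$

Put $y_{l\mu}=\sum_{j\notin T_0}V_{lj}S_{j\mu}$, and let $R_{l\mu}\in[-\omega,\omega]$ be its remainder modulo $2\omega$. With probability at least $1/2$, the pair $(V,S_{I\cup T})$ has all the following properties.

- The matrix $S_{I\cup T}$ has distinct columns and satisfies (T1). If $b<1$, it also satisfies the conclusion of Theorem D.
- $\max|y_{l\mu}|\le\sqrt n\log n$ and $\sum y_{l\mu}^2\le C\bar rn^2$.
- $\|V\|^2\le(1+\delta)^3bn$.
- $\sum_lV_{li}R_{l\mu}=o(\|V^i\|^2)$, uniformly in $i$ and $\mu$.

The second property follows from the inequalities of Hoeffding and Markov, and the third from (T3). The fourth is immediate on $T_0$. For $i\in T$, condition on $S$. The summands are independent and $O(\omega)$. Their means are $O(\omega/\sqrt n)$, because the variables $V_{lj}S_{j\mu}$, $j\in T$, are exchangeable. By Hoeffding's inequality the sum is $O(\bar r\omega/\sqrt n+\omega\sqrt{\bar r\log n})=o(\bar r)$.

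For $i\in I$ the same argument gives $o(n^{-\eta}\bar r)$. On $I$ we require only this weaker bound in place of the fourth property.

Call $(V,S)$ *successful* if these properties hold and $VS=R$. The rows in $T_0$ are still independent and uniform, so (13) gives

$$\Pr(\text{success})\ge(\bar r/n)^{\bar rm/2}\,n^{-o(\bar rn)}.\tag{14}$$

**Success implies stability.** Take the network (3). If $b<1$, add $\bar rn^{-\eta/2}$ times the network of Theorem D.

For $i\notin I$ we have $\|V^i\|^2\ge\bar r$, and every margin is $(1+o(1))\|V^i\|^2$. Also

$$\kappa\|J_i\|\le\kappa\|V\|\,\|V^i\|+o(\bar r)\le\frac{\|V^i\|^2}{1+\delta}+o(\bar r).$$

For $i\in I$, every margin is at least $(\tfrac12-o(1))\bar rn^{-\eta/2}$, whereas $\kappa\|J_i\|\le C\bar rn^{-\eta}+\bar rn^{-\eta/2-\gamma+o(1)}$. So all neurons are $\kappa$-stable.

**Integrating out $V$.** Fix an $S$ that occurs in a successful pair, and put $n'=n-|T_0|\ge(1-\delta)n$. By (T1), the condition that all entries of $VS$ lie in $[-\omega,\omega]$ confines the random part of each row of $V$ to a ball of radius $C\omega$ in $\mathbb R^{n'}$. That part has density at most $(n^\eta/\delta)^{n'}$. Given this $S$, success therefore has probability at most $(C_\delta n^\eta\sqrt{\bar r/n})^{\bar rn'}$. Dividing (14) by this bound gives

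$$p_n(m,\kappa)\ge(\bar r/n)^{\bar r(m-n')/2}\,n^{-(\eta+o(1))\bar rn}.$$

Let $\eta,\delta\downarrow0$ and $b\downarrow\beta(u)$. As before, the limiting ratio $\bar r/r$ tends to $1$. This completes the proof of (2).

Finally, the right side of (12) is $o(p_n(m))$ by (2). Hence a sample conditioned on storage is $\eta$-flat with high probability. ∎

## Appendix G. Standard tools and earlier work

**(T1)** If $m/n\to u>1$, all $n$ singular values of $S$ lie in $[c\sqrt n,C\sqrt n]$ with probability at least $1-e^{-cn}$ [RV09; V18].

**(T2)** A polynomial $f$ of degree $d$ in independent uniform signs satisfies $\|f\|_p\le(p-1)^{d/2}\|f\|_2$ for $p\ge2$ [O14]. For fixed $d$, therefore, $|f|\le n^{o(1)}\|f\|_2$ outside an event of probability smaller than any power of $n$.

**(T3)** Let $X$ be an $N\times d$ matrix with independent, centred, uniformly bounded entries of variance one. With probability at least $1-2e^{-t^2}$, we have $\|X^\top X/N-\mathrm{Id}\|\le C(x+x^2)$, where $x=(\sqrt d+t)/\sqrt N$ [V18, Thm 4.6.1].

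**(T4)** If $N$ coordinates of $v$ have modulus at least $x$, then $\langle v,s\rangle$ lies in a given interval of length $L$ with probability at most $C(1+L/x)/\sqrt N$ [E45].

**(T5)** A family of $N$ real quadratic polynomials in $d\le N$ variables has at most $(CN/d)^d$ sign patterns [W68]. Patterns containing zeros are included by perturbing each polynomial in both directions.

**(T6)** For a matrix $X$ with independent rows, the sum of the inverse squares of the singular values equals the sum of the inverse squared distances from each row to the span of the others. Both equal $\operatorname{tr}(XX^\top)^{-1}$.

**Literature.** The experiments in [HSK12] place the storage transition between loads 1.5 and 1.7. Gardner, Gutfreund and Yekutieli [GGY89] studied prescribed symmetry and stability in strongly diluted networks. The network (3) is a relative of the projection rule [KS87]. The general plan of setting single-neuron constraints against symmetry is that of [R5], although none of its estimates is used here.

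The matrices $Z_G$ are graph matrices, and Lemma A1(3) is a simple case of their norm bounds [AMP16]. Jones and Pesenti [JP24] developed a Gaussian diagram calculus for vector iterations. Graph matrices also underlie the sharp ellipsoid-fitting threshold in [CPTX26]. The map $\Psi$ is modelled on message-passing iterations such as Bolthausen's [B14].

The coupling in Lemma B1 is Marton's [M86]. Lemma B2 was suggested by the treatment of subspaces spanned by sparse vectors in [KP22]. Correction by successive fresh blocks goes back to Kim and Roche [KR98]. Lemma E1 adapts a witness argument of [KKS95] to polyhedra. Appendix F uses random rounding as in [L21] and the Fourier method of Halász [H77].
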